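# The Price of Accuracy in Relational Geometric Data Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

The RBBD tree of Esmailpour and Sintos counts and deletes the results of an acyclic join that lie in an $\varepsilon$-approximate ball, without evaluating the join. Each operation makes about $\varepsilon^{-(d-1)}$ passes over the database, where $d$ is the number of attributes. We study how far this exponent can be lowered for numerical attributes and balls of a common radius, the setting of their $k$-center and farthest-point algorithms.

For the Euclidean norm we give a data structure with exponent $(d+1)/2+o(1)$. For $\ell_p$ with $1<p<\infty$ its exponent is $d/\min\{p,2\}+O(1)$. We prove lower bounds that match up to an additive $O(\sqrt d)$. For $\ell_1$ and $\ell_\infty$ they match the original exponent $d-1$ to the same precision. The lower bounds are unconditional for structures that keep the undeleted results in factorized form. They hold for all combinatorial algorithms under the combinatorial clique hypothesis.

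## 1 Introduction

A join of a few tables can describe a point set far larger than the tables themselves. Relational algorithms optimize over this set while reading only the tables. Many of them repeat one step: discard the join results near a given point, then inspect what remains.

- To compute a $k$-center clustering, one picks a remaining result as a center and discards the results around it.
- To check whether $k$ given results represent the whole join, one discards the results around them and asks whether any is left.

Esmailpour and Sintos [1] support this step with the *RBBD tree*, a tree of boxes that is expanded only where a query needs it. They obtain $\tilde O(kN)$-time clustering algorithms for databases of size $N$ and constant accuracy $\varepsilon$. The hidden factor is $\varepsilon^{-(d-1)}$, where $d$ counts the attributes of all the tables together. On a single table, a linear scan performs the same step exactly. It is therefore natural to ask whether this factor comes from the tree or from the join.

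We show that the answer depends on the norm. Up to lower-order terms, and in the models specified below, half of the exponent can be removed in Euclidean space and the other half cannot. In $\ell_1$ and $\ell_\infty$ none of it can be removed.

### 1.1 Notation and problem definition

**Join queries.** Let $Q$ be an acyclic join of $m$ relations over $d\ge2$ real attributes, with at most $N$ tuples per relation. Its result is $P\subset\mathbb R^d$. Distances and balls $\mathcal B(c,r)$ are in $\ell_p$, while $|\cdot|$ denotes Euclidean length. We treat $m,d,p$ as constants and set
$$\kappa=\min\{p,2\}\ \text{ if }p<\infty,\qquad \kappa=1\ \text{ if }p=\infty .$$

The notation $\tilde O$ hides factors polylogarithmic in $N$ and in the number $\sigma$ of operations. The letter $C$ denotes a constant, and $H$ denotes a factor $2^{O(\sqrt{\log(1/\varepsilon)})}=\varepsilon^{-o(1)}$. Both may change from line to line. Algorithms run on a real RAM with floors and fixed powers.

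**Definition 1.1 (Ball oracles).** Fix $r>0$ and $\varepsilon\in(0,1/2)$. Maintain a set $P'\subseteq P$ of *active* results, initially $P$, under the following online operations.

- $\mathsf{inactive}(c)$ removes a set $X$ with $P'\cap\mathcal B(c,r)\subseteq X\subseteq P'\cap\mathcal B(c,(1+\varepsilon)r)$.
- $\mathsf{count}(c)$ returns the number of results that $\mathsf{inactive}(c)$ would remove.
- $\mathsf{rep}()$ returns an active result or reports that none exists.
- $\mathsf{sample}()$ returns a uniformly random active result.

These are oracles of [1, Section 4.4], restricted to one radius.

**Optimization problems.** In *$k$-center* we seek at most $k$ results that minimize the largest distance from a result to its nearest center. In *$\varepsilon$-farthest point* we are given $S\subseteq P$ with $|S|=k$. We seek a result whose distance from $S$ is at least $1-\varepsilon$ times the maximum.

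### 1.2 Related work

The relational clustering algorithms of [2, 3] use grids with $\varepsilon^{-d}$ cells per center. The RBBD tree inherits the exponent $d-1$ from approximate range searching [4]. It is presented for $\ell_2$, and [1] notes that it extends to every $\ell_p$. Abo-Khamis et al. [5] approximately count join results under one additive inequality, and prove NP-hardness for two. Their dynamic program over multisets of partial sums is the model for ours.

Halved exponents are familiar in convex approximation, starting with Dudley [6]. The closest analysis to ours is that of Arya, Arya, da Fonseca and Mount [7], who bound the number of small Macbeath regions of a convex body by passing to its polar. We use the same principle, that a small region has a large set of approximate normals. Our setting differs in that the set is nonconvex, changes online, and contains points that cannot be listed.

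Factorized representations are due to Olteanu and Závodný [8]. Berkholz and Vinall-Smeeth [9] prove that the cliques of a random graph have no small factorized representation. Lemma 6.2 is an unbalanced version of their theorem and uses their distinction between big and small gates. Encoding cliques by orthogonal blocks of coordinates and forbidden pairs is a known technique in geometry [10, 11].

### 1.3 Our results

| Norm | RBBD tree [1] | Theorem 4.5 | Lower bound (Theorem 6.3) |
|---|---|---|---|
| $\ell_p$, $2\le p<\infty$ | $d-1$ | $(d+1)/2+o(1)$ | $d/2-3\sqrt d$ |
| $\ell_p$, $1<p<2$ | $d-1$ | $(d-1)/p+1+o(1)$ | $(d-6\sqrt d)/p$ |
| $\ell_1$, $\ell_\infty$ | $d-1$ | not applicable | $d-6\sqrt d$ |

**Table 1.** Exponent of $1/\varepsilon$ per deletion and per input tuple, for a common radius. The last column concerns the size of factorized representations of $P'$.

- In Section 4 we introduce the *slab forest*, which implements Definition 1.1 for $1<p<\infty$. In $\ell_2$ it lowers the exponent of $\mathsf{inactive}$ and $\mathsf{count}$ for every $d\ge4$. The RBBD tree keeps two advantages: it allows varying radii, and it draws a sample in $O(N)$ time.
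- In Section 5 we obtain deterministic algorithms for $(2+\varepsilon)$-approximate $k$-center and for $\varepsilon$-farthest point. In $\ell_2$ they take $\tilde O(kN)\,\varepsilon^{-(d+1)/2-o(1)}$ time.
- In Section 6 we prove the unconditional lower bound. We also give a reduction from clique detection to the oracles and to $\varepsilon$-farthest point. We do not prove a lower bound for $k$-center itself.

## 2 Preliminaries

**Boxes.** Given an axis-parallel box, we can count the results in it, find one, or sample one uniformly in $\tilde O(N)$ time. It suffices to filter the relations and run Yannakakis' algorithm [3, 12].

**Lemma 2.1 (Sparse convolution [13]).** Two univariate polynomials with nonnegative integer coefficients can be multiplied deterministically in $O(t\operatorname{polylog}(n\Delta))$ time, if their product has $t$ terms, degree at most $n$, and coefficients at most $\Delta$.

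**Lemma 2.2 (Slabs).** Let $E=-E$ be a convex body, $u\neq0$, $W=\max_{e\in E}\langle u,e\rangle$, and $0<\lambda\le1$. The slab $|\langle u,e\rangle|\le\lambda W$ contains between $\lambda$ and $d\lambda$ of the volume of $E$.

*Proof.* Normalize $|u|=1$. By Brunn's theorem and symmetry, the areas of the sections orthogonal to $u$ do not increase away from the origin. This gives the lower bound. If the central section has area $a$, the slab contains volume at most $2\lambda Wa$, while $E$ contains a double cone of volume $2Wa/d$. ∎

**Factorized representations.** A factorized representation, or d-representation [8, 9], is a circuit whose gates compute relations. An input gate assigns one value to one attribute. A union gate combines relations on the same attributes, and a product gate combines relations on disjoint attributes. Gates may be shared, and unions need not be disjoint. The size is the number of gates and wires.

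An acyclic join has a representation of size $O(N)$ [8]. Hence a union of $T$ pieces, each a join of subrelations, has one of size $O(TN)$. This covers RBBD trees, quadtrees and kd-trees with $O(T)$ nodes.

## 3 Overview

**Previous methods.** A box that crosses the boundary of a ball is refined until its diameter is about $\varepsilon r$. This produces $\varepsilon^{-(d-1)}$ boxes, each costing one pass over the database.

**Our approach.** Consider $\ell_2$ with $r=1$. Inside a cube of side $\sqrt\varepsilon$, a ball agrees with a halfspace up to $O(\varepsilon)$. We therefore stop the grid at this size and refine further only by slabs parallel to the halfspace.

After many deletions, a piece is cut by slabs in many directions. A dynamic program can still count the results in it, but its cost grows as the inverse of the volume of the piece. One piece can cost $\varepsilon^{-d/2}$ passes, and there can be $\varepsilon^{-d/2}$ pieces.

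The main lemma shows that these two losses do not multiply. A piece of small volume is confined by deleted balls from many directions, so it owns a large set of approximate normals. After a suitable translation, the normal sets of different cubes barely overlap. A volume bound then limits the total cost.

For the lower bound, we place the tuples of each relation on a sphere, so that one ball deletes exactly the results containing a prescribed pair of tuples. The surviving results are the cliques of an arbitrary graph.

## 4 Slab forest

Throughout this section $1<p<\infty$, and we scale so that $r=1$.

### 4.1 Cells

Let $\eta\le1/4$ be the reciprocal of an integer, and let $\delta=\eta^\kappa$. We divide each half-open cube of the integer grid into half-open *cells* of side $\eta$. A cell is named by its center $z$, and $z^+=z+[-2\eta,2\eta]^d$. The *window* of a point $c$ is the block of $5^d$ unit cubes centered at the one containing $c$.

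Put $f_c(x)=\|x-c\|_p^p-1$. The derivative of $|t|^p$ is $(\kappa-1)$-Hölder on bounded intervals. So for $x,y$ within $\ell_\infty$ distance $10$ of $c$,
$$|\nabla f_c(x)|\le C,\qquad |f_c(y)-f_c(x)-\langle\nabla f_c(x),y-x\rangle|\le C|y-x|^\kappa. \tag{1}$$

For a cell $z$ in the window of $c$, define the affine function
$$\ell_{c,z}(x)=f_c(z)+\langle\nabla f_c(z),x-z\rangle-C_1\delta .$$
By (1), a suitable constant $C_1$ gives $f_c-2C_1\delta\le\ell_{c,z}\le f_c$ on $z^+$. Choose $\eta$ so that $\delta=\Theta(\varepsilon)$ and $(2C_1+1)\delta\le\varepsilon$. Then for $x\in z^+$,
$$\ell_{c,z}(x)>0\Rightarrow x\notin\mathcal B(c,1),\qquad \ell_{c,z}(x)\le\delta\Rightarrow x\in\mathcal B(c,1+\varepsilon). \tag{2}$$

### 4.2 The tree of a cell

A *test* is a pair $(u,w)$ of a nonzero vector and a positive width. In cell $z$, it gives each $x\in\mathbb R^d$ the *digit*
$$\rho(x)=\sum_{j=1}^d\big\lfloor d\,u_j(x_j-z_j)/w\big\rfloor .$$
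Since $0\le d\langle u,x-z\rangle/w-\rho(x)<d$, we have
$$\rho(x)=\rho(y)\Rightarrow|\langle u,x-y\rangle|\le w,\qquad |\langle u,x-y\rangle|\le\lambda w\Rightarrow|\rho(x)-\rho(y)|\le(\lambda+1)d. \tag{3}$$

Each node $v$ stands for a nonempty set $P_v$ of results. The root stands for all results in the cell. To *split* $v$ by a test is to partition $P_v$ by digit, with one child for each nonempty class. A node stores $|P_v|$, a representative $x_v\in P_v$, and the tests and digits on its path. Define
$$E_v=\{e\in[-\eta,\eta]^d:\ |\langle u,e\rangle|\le w\text{ for every test }(u,w)\text{ on the path to }v\}.$$
The *region* of $v$ is $R_v=x_v+E_v$, and its *load* is $\mu(v)=(2\eta)^d/\operatorname{vol}(E_v)\ge1$. By (3),
$$P_v\subseteq R_v\subseteq z^+,\qquad R_v\subseteq x_a+2E_a\ \text{ for every node }a\text{ on the path to }v. \tag{4}$$

### 4.3 Relational oracles

**Opening cubes.** A call with center $c$ first *opens* the unopened unit cubes of its window, creating a root for each nonempty cell. In lexicographic order, the unopened cubes form $O(\sigma)$ intervals, each a disjoint union of $O(d)$ possibly unbounded boxes. We store the number of results in each interval. Opening a window takes $\tilde O(N\eta^{-d})$ time.

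**Deleting and counting.** Let $F=2d\cdot2^{\lceil\sqrt{\log(1/\delta)}\rceil}$. We process each active leaf $v$ of each cell $z$ in the window. Put $\ell=\ell_{c,z}$, $u=\nabla\ell$, and $W=\max_{e\in E_v}\langle u,e\rangle$.

1. If $\ell(x_v)>2W$, declare $v$ *outside*.
2. Otherwise, if $\ell(x_v)+W\le\delta$, declare $v$ *inside*.
3. Otherwise, split $v$ by the test $(u,W/F)$ and process its children.

In the third case $\delta-W<\ell(x_v)\le2W$, and so
$$W>\delta/3,\qquad|\ell(x_v)|\le2W. \tag{5}$$

The oracle $\mathsf{inactive}$ deactivates the inside leaves. The oracle $\mathsf{count}$ adds up their sizes and then undoes its splits. Both are correct by (2) and (4).

**Representatives and samples.** The active leaves and the unopened intervals partition $P'$. We keep them in a balanced tree with subtree counts. For $\mathsf{rep}$ we take any nonempty part. For $\mathsf{sample}$ we choose a part in proportion to its size and sample within it.

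### 4.4 Analysis

The following lemmas are proved in Appendix A.

**Lemma 4.1.** Every tree has height at most $h=O(\sqrt{\log(1/\varepsilon)})$.

In particular, $C^h$ and $F^C$ are factors of type $H$.

**Lemma 4.2.** A split whose children have load $\mu$ takes $\tilde O(HN\mu)$ time. A uniform sample from $P_v$ takes $\tilde O(HN\mu(v))$ time. If $Q$ has a join tree that is a path, then $P_v$ has a factorized representation of size $HN\mu(v)$.

**Lemma 4.3.** Between operations, every active leaf $v$ of a cell $z$ has the following properties.

(a) For every deleted center $c$, we have $f_c>0$ on $R_v$. If $z$ is in the window of $c$, then also $\ell_{c,z}>0$ on $R_v$.

(b) For every test $(u,w)$ on the path to $v$, some deleted center $c$ has $z$ in its window, $u=\nabla\ell_{c,z}$, and $\ell_{c,z}+\delta\le7Fw$ on $R_v$.

**Lemma 4.4 (Load lemma).** Between operations, the active leaves in any window have total load at most $H\eta^{-d}$, regardless of the number of deletions.

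We now bound the time of $\mathsf{inactive}$ or $\mathsf{count}$. Fix a leaf $v$ that is active when the call begins.

Suppose a node is split by $(u,w)$ during the call. By (5), each child $a$ that is split again has $|\ell(x_a)|\le2w$. By (3), only $O(1)$ children satisfy this. Hence at most $H$ splits occur at or below $v$.

All these splits use the same vector $u$ and widths above $\delta/(3F)$, and $\max_{e\in E_v}\langle u,e\rangle=O(\eta)$. By Lemma 2.2, each new node has load $O(F\eta/\delta)\,\mu(v)$. Each value $W$ is found in time $H$, by a linear program with $d$ variables and $O(h)$ constraints.

The work for $v$ is therefore $\tilde O(HN\mu(v)\eta/\delta)$. By Lemma 4.4, the total is $\tilde O(HN\eta^{1-d}/\delta)$. Lemmas 4.2 and 4.4 also bound the time of $\mathsf{sample}$. Summing them over $\sigma$ windows bounds the size of a representation of $P'$. This proves the following theorem.

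**Theorem 4.5.** Let $Q$ be acyclic and $1<p<\infty$. After $\tilde O(N)$ preprocessing, each common-radius oracle of Definition 1.1 runs in
$$\tilde O(N)\cdot H\cdot\varepsilon^{-(d-1)/\kappa-1}$$
time. Only $\mathsf{sample}$ uses randomness. If $Q$ has a join tree that is a path, then after $\sigma\ge1$ calls the set $P'$ has a factorized representation of size $\sigma NH\varepsilon^{-d/\kappa}$.

## 5 $k$-Center Clustering and Farthest Point

We run the decision procedures of [1] on the slab forest. Let $r^*$ be the optimal $k$-center cost, or the largest distance from $S$. If $|P|\le k$, both problems are solved by listing $P$, so assume $r^*>0$.

**Algorithm.** A *trial* with parameter $r$ starts from a new forest. For $k$-center it uses radius $2r$, and up to $k$ times it picks $\mathsf{rep}()$ as a center and deletes its ball. For farthest point it deletes the balls of radius $r$ around $S$. The trial *succeeds* if $P'$ becomes empty.

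**Analysis.** For $k$-center, failure gives $k+1$ results at pairwise distances above $2r$, and success gives a solution of cost at most $2(1+\varepsilon)r$. For farthest point, failure gives a result at distance above $r$ from $S$, and success shows $r^*\le(1+\varepsilon)r$. In both cases failure implies $r<r^*$.

The value $r^*$ is a distance between two results. It therefore lies in $[t,dt]$ for some difference $t$ between two database values. Such differences can be selected by rank in $\tilde O(N)$ time [14].

Binary search gives consecutive differences $t_1<t_2$ such that the trial fails at $dt_1$ and succeeds at $dt_2$, where parameter $0$ counts as a failure. Since $r^*>dt_1$, we have $r^*\ge t_2$, so the trial fails at $t_2/4$. A second binary search in $[t_2/4,dt_2]$ finds a failure at some $r$ and a success at some $r'\le(1+\varepsilon)r$.

For $k$-center we return the centers of the successful trial. For farthest point we return the result left by the failed trial. Rescaling $\varepsilon$ gives the following.

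**Theorem 5.1.** For acyclic $Q$ and $1<p<\infty$, a $(2+\varepsilon)$-approximate $k$-center solution and an $\varepsilon$-farthest point can each be computed deterministically in $\tilde O(kN)\cdot H\cdot\varepsilon^{-(d-1)/\kappa-1}$ time.

## 6 Lower Bounds

Let $1\le p\le\infty$, $d\ge17$, and $m=\lfloor\sqrt{d-1}\rfloor$. The hard query is the star join
$$Q_d=R_1(A_0,\mathbf A_1)\Join\cdots\Join R_m(A_0,\mathbf A_m),$$
where the $\mathbf A_i$ are disjoint blocks of $m$ attributes. The remaining $d-1-m^2$ attributes are added to $R_1$ and fixed to zero. This query has a join tree that is a path, so all of Theorem 4.5 applies to it when $1<p<\infty$. The two lemmas of this section are proved in Appendix B.

**Lemma 6.1.** For every integer $t\ge2$ there are a set $Y\subset\mathbb R^m$ of $n=t^{m-1}$ points with distinct first coordinates, a radius $r=\Theta(1)$, and a number $\theta=\Theta(t^{-\kappa})$ in $(0,1)$ with the following property. For all $i<j$ and $a,b\in Y$, some center $c\in\mathbb R^{m^2}$ satisfies, for every $x=(x_1,\dots,x_m)\in Y^m$,
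$$\|x-c\|_p\le(1-\theta)r\ \text{ if }(x_i,x_j)=(a,b),\qquad \|x-c\|_p>(1+\theta)r\ \text{ otherwise}.$$
All numbers are efficiently computable rationals with $O(\log t)$ bits.

We always take the values of $A_0$ from $[0,\theta r]$. With this extra coordinate, the two distances are still at most $r$ and more than $(1+\theta)r$. So when $\varepsilon\le\theta$, every correct implementation of $\mathsf{inactive}(c)$ removes exactly the active results with $(x_i,x_j)=(a,b)$.

### 6.1 Factorized representations

**Lemma 6.2.** Let $G$ be a graph with parts $V_0,\dots,V_m$ and no $K_{L,L}$ between any two parts, where $L\ge2$. Let $X$ be a nonempty relation with $m+1$ *key* attributes that together determine each tuple. Suppose the keys of each tuple name a clique of $G$, the $i$-th key naming its vertex in $V_i$. Then every factorized representation of $X$ has size at least $|X|/L^{m+1}$.

Given a small $\varepsilon$, choose $t=\Theta(\varepsilon^{-1/\kappa})$ with $\theta\ge\varepsilon$. Let $N\ge n$ and $M=\lfloor N/n\rfloor$. Let $V_0$ be a set of $M$ values of $A_0$, and let $V_1,\dots,V_m$ be copies of $Y$. Connect each pair of vertices from different parts independently with probability $1/2$.

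Put $\pi=2^{-\binom{m+1}2}$. The number of cliques with one vertex per part has mean $\pi Mn^m$ and is at most $Mn^m$. It is therefore at least $\pi Mn^m/2$ with probability at least $\pi/2$.

For $L=\lceil3\log_2N\rceil$, the probability of a $K_{L,L}$ between two parts is at most $(m+1)^2N^{2L}2^{-L^2}=o(1)$. Fix a graph with $\Omega(Mn^m)$ cliques and no such biclique.

Let $R_i$ consist of the edges between $V_0$ and $V_i$. Call $\mathsf{inactive}$ once for each non-edge between two of $V_1,\dots,V_m$. Then $P'$ is exactly the set of cliques. Apply Lemma 6.2, taking as keys $A_0$ and the first attribute of each block. Since $(m-1)(m-3)\ge d-6\sqrt d$, we obtain the following.

**Theorem 6.3.** Let $1\le p\le\infty$ and $d\ge17$, and let $\varepsilon$ be sufficiently small. There is $n=\Theta(\varepsilon^{-(m-1)/\kappa})$ such that, for every $N\ge n$, some database for $Q_d$ and some $\sigma\le m^2n^2$ deletions of a common radius force every factorized representation of $P'$ to have size
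$$\Omega\!\left(\frac{N\,n^{m-1}}{\log^{m+1}N}\right)\ \ge\ \Omega\!\left(\frac{\sigma N}{\log^{m+1}N}\cdot\varepsilon^{-(d-6\sqrt d)/\kappa}\right).$$

The bound holds even if all deletions are known in advance.

### 6.2 General algorithms

Consider finding an $m$-clique in an $m$-partite graph. Pad each part with isolated vertices to size $n=t^{m-1}$ and identify it with $Y$. Put $(0,y)$ in $R_i$ for all $i$ and all $y\in Y$, and set $\varepsilon=\theta/2$. After one deletion per non-edge, $\mathsf{rep}()$ solves the problem.

For farthest point the centers must be join results. We may assume that there is a non-edge. Give the center of each non-edge its own nonzero value of $A_0$, and insert its $i$-th block into $R_i$ with that value. This adds exactly the set $S$ of centers to $P$, and $N,k=O(n^2)$.

Every result other than a clique is within distance $r$ of $S$, while a clique is at distance more than $(1+\theta)r$. Since $(1-\varepsilon)(1+\theta)\ge1$, an $\varepsilon$-farthest point is a clique whenever one exists. Finally, $1/\varepsilon=\Theta(n^{\kappa/(m-1)})$.

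**Theorem 6.4.** Let $1\le p\le\infty$, $d\ge17$, $\alpha\ge0$ and $\beta\ge1$. Suppose that on $Q_d$ one can answer $\sigma$ oracle calls in total time $O((N\sigma)^\beta\varepsilon^{-\alpha})$, including preprocessing, or find an $\varepsilon$-farthest point in time $O((Nk)^\beta\varepsilon^{-\alpha})$. Then an $m$-clique in an $n$-vertex graph can be detected in time
$$O\big(n^{4\beta+\alpha\kappa/(m-1)}\big).$$

The *combinatorial clique hypothesis* states that, for all fixed $m\ge3$ and $\gamma>0$, no combinatorial algorithm detects an $m$-clique in $O(n^{m-\gamma})$ time. As usual, "combinatorial" informally excludes fast matrix multiplication. Under this hypothesis, combinatorial algorithms need
$$\alpha\ge(m-4\beta)(m-1)/\kappa=d/\kappa-O(\beta\sqrt d).$$
On $Q_d$ the slab forest uses neither matrix multiplication nor fast convolution, so it belongs to this class. For unrestricted algorithms and fixed $\beta$, the assumption that $m$-clique requires $n^{\Omega(m)}$ time gives $\alpha=\Omega(d)$.

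## 7 Future work

Three questions remain. Can Theorem 4.5 be extended to varying radii at the same cost per call? Can the $O(\sqrt d)$ gap be closed? Finally, does $(2+\varepsilon)$-approximate $k$-center itself require an exponent of $1/\varepsilon$ that grows with $d$, when the dependence on $N$ and $k$ is a fixed polynomial? Our hard instances use many nearby centers, which the greedy $k$-center algorithm never selects.

## A Missing proofs from Section 4

### A.1 Proof of Lemma 4.1

By Lemma 2.2, passing to a child multiplies $\operatorname{vol}(E_v)$ by at most $d/F$. By (1) and (5), every test has $|u|\le C$ and $w>\delta/(3F)$. So every $E_v$ contains a Euclidean ball of radius $\Omega(\delta/F)$. A node of depth $h$ therefore satisfies $(F/d)^h\le(CF/\delta)^d$. The claim follows from $\log(F/d)=\Theta(\sqrt{\log(1/\delta)})$. ∎

### A.2 Proof of Lemma 4.2

The children share a list of at most $h$ tests and a body $E$. Call the vector of digits of a point under these tests its *signature*.

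**Number of signatures.** Choose a maximal set of points of the cell whose translates of $E/2$ are disjoint. These translates lie in a cube of side $2\eta$, so there are at most $2^d\mu$ of them. By maximality, the corresponding translates of $E$ cover the cell. On each of these, a digit takes at most $4d+1$ values, by (3). Thus the points of the cell, whether join results or not, have at most
$$T=2^d\mu(4d+1)^h\le H\mu$$
signatures.

A *partial signature* sums the floor terms over only a subset of the attributes. It equals the signature of the point whose other coordinates are replaced by those of $z$. So there are at most $T$ partial signatures as well.

**Counting.** Discard the tuples that have a value outside the cell. Assign each attribute to one relation containing it. Label each tuple by the monomial whose exponent vector is the partial signature of its assigned attributes.

Process a rooted join tree bottom-up. The polynomial of a tuple is its label multiplied by one factor for each child relation. That factor is the sum of the polynomials of the matching tuples, and it is computed once per join key. Finally, sum the polynomials of the root relation. The coefficient of a signature in this sum is the number of results in the cell that have it.

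The computation uses $O(N)$ additions and multiplications. Every polynomial has at most $T$ terms and coefficients at most $N^m$. Exponents have absolute value $O(F/\delta)$. Shifting them and applying Kronecker substitution gives univariate polynomials of degree at most $(CF/\delta)^h$. By Lemma 2.1, the total time is $\tilde O(HNT)$.

The children correspond to the signatures that extend the digits of their parent. By (3) there are $O(F)$ of them.

**Representatives and samples.** Trace a signature back through the computation. At a sum, choose a summand in proportion to its coefficient at the current exponent. At a product, choose a decomposition of the exponent in proportion to the product of the two coefficients. This yields a uniform result with that signature in $\tilde O(H(N+T))$ time. Taking any choice of positive weight instead gives a representative deterministically. Applying the same computation to the tests of $v$ samples from $P_v$.

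**Paths.** If the join tree is a path, root it at one end. Each multiplication then has a monomial factor, so Lemma 2.1 is not needed. Create a product gate for each pair of a tuple and a partial signature, and a union gate for each pair of a join key and a partial signature. A final union over the root tuples, at the signature of $v$, computes $P_v$. The size is $O(NT)$, where now $T\le H\mu(v)$. ∎

### A.3 Proof of Lemma 4.3

(a) If $z$ is not in the window of $c$, then $\|z-c\|_\infty\ge2$, so $f_c>0$ on $z^+$. Otherwise, the deletion of $c$ declared some node $a$ on the path to $v$ outside. Hence $\ell_{c,z}>0$ on $x_a+2E_a$, which contains $R_v$ by (4). Now apply (2).

(b) The splits made by $\mathsf{count}$ are undone, so the test was created at an ancestor $a$ by the deletion of some $c$. There $W=Fw$. By (5), $\ell_{c,z}\le4W$ on $x_a+2E_a\supseteq R_v$, and $\delta<3W$. ∎

### A.4 Proof of Lemma 4.4

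Fix a cell $z$ of the window, and let $X_z$ be the union of the regions of its active leaves. Its *slack functions* $s_i$ are the following affine functions:

- $\ell_{c,z}+\delta$, for each deleted center $c$ whose window contains $z$;
- $x_j-z_j+3\eta$, for $j=1,\dots,d$.

On $X_z$, those of the first kind exceed $\delta$ by Lemma 4.3(a). Those of the second kind lie in $[\eta,5\eta]$. In particular, all are at least $\delta$.

Write $u_i=\nabla s_i$. A *basis* is a set $I$ of $d$ indices whose vectors $u_i$ are linearly independent. On the open convex set where all slack functions are positive, define
$$\varphi_I(x)=\ln|\det(u_i)_{i\in I}|-\sum_{i\in I}\ln s_i(x),\qquad \varphi=\max_I\varphi_I .$$

**Step 1: from loads to an integral.** Let $v$ be an active leaf and $x\in R_v$. The body $E_v$ is defined by inequalities $|\langle b,e\rangle|\le1$, where $b$ is either $u/w$ for a test or a coordinate vector divided by $\eta$. By Lemma 4.3(b), each such $b$ equals $\lambda u_i/s_i(x)$ for some $i$ and some $0<\lambda\le7F$.

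Choose $d$ of the vectors $b$ whose determinant has the largest absolute value $\Delta$. They correspond to a basis, so $\Delta\le(7F)^de^{\varphi(x)}$.

By Cramer's rule, every other $b$ is a combination of the chosen ones with coefficients in $[-1,1]$. Hence $E_v$ contains the parallelepiped on which $|\langle b,e\rangle|\le1/d$ for the chosen $b$. Its volume is $(2/d)^d/\Delta$, and therefore
$$1/\operatorname{vol}(E_v)\le He^{\varphi(x)}.$$

Next, each point $y$ lies in at most $H$ regions of leaves of this cell. Indeed, $y\in R_v$ implies $y\in x_a+2E_a$ for every $a$ on the path to $v$. By (3), at most $6d+1$ children of any node satisfy this condition, so at most $(6d+1)^h$ leaves do. It follows that
$$\sum_v\frac1{\operatorname{vol}(E_v)}=\sum_v\int_{R_v}\frac{dx}{\operatorname{vol}(E_v)^2}\le H\int_{X_z}e^{2\varphi(x)}\,dx. \tag{6}$$

**Step 2: from the integral to a volume.** We measure the image of the gradient of $\varphi$, as in the classical Monge–Ampère measure. For $x\in X_z$, let $I(x)$ be the first basis attaining $\varphi(x)$, and put
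$$g_z(x)=-\delta\,\nabla\varphi_{I(x)}(x)=\sum_{i\in I(x)}\frac{\delta}{s_i(x)}\,u_i,\qquad G_z=g_z(X_z).$$
Note that $|g_z|\le C$.

The Hessian of $\varphi_I$ is $\sum_{i\in I}u_iu_i^{\top}/s_i^2$. It is positive definite and has determinant $e^{2\varphi_I}$. For $x\ne x'$, strict convexity gives
$$\varphi(x')\ge\varphi_{I(x)}(x')>\varphi(x)+\langle\nabla\varphi_{I(x)}(x),x'-x\rangle .$$
Adding the same inequality with $x$ and $x'$ exchanged shows that $g_z$ is injective. A change of variables on each Borel set $\{x\in X_z:I(x)=I\}$ now yields
$$\operatorname{vol}(G_z)=\delta^d\int_{X_z}e^{2\varphi(x)}\,dx. \tag{7}$$

**Step 3: $g_z(x)$ is an approximate normal.** We claim that for all cells $z,z'$ of the window, all $x\in X_z$ and all $y\in X_{z'}$,
$$\langle g_z(x),y-x\rangle\ge-C(\delta+|y-x|^\kappa). \tag{8}$$
It suffices to bound each of the $d$ terms of $g_z(x)$.

Suppose $s_i$ comes from a deleted center $c$. Then $\|y-c\|_\infty\le10$. By Lemma 4.3(a) and (1),
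$$0<f_c(y)\le\ell_{c,z}(y)+C_1\delta+C|y-z|^\kappa\le s_i(x)+\langle u_i,y-x\rangle+C(\delta+|y-x|^\kappa).$$
Multiplying by $\delta/s_i(x)\le1$ gives the required bound.

If $s_i$ is a coordinate function, its term has absolute value at most $\eta^{\kappa-1}|y-x|\le\delta+|y-x|^\kappa$. This proves (8).

**Step 4: packing the sets $G_z$.** Let $\Lambda=C_3\eta^{\kappa-2}$, for a constant $C_3\ge1$ chosen below. Suppose that the translates $G_z-\Lambda z$ and $G_{z'}-\Lambda z'$ meet, and that $\tau=|z-z'|\ge8\sqrt d\,\eta$. Then some $x\in X_z$ and $x'\in X_{z'}$ satisfy
$$g_z(x)-g_{z'}(x')=-\Lambda(z'-z).$$
The vector $x'-x$ differs from $z'-z$ by at most $4\sqrt d\,\eta\le\tau/2$. Adding (8) for $(x,x')$ and for $(x',x)$, and using $\delta\le\tau^\kappa$, gives
$$-C_2\tau^\kappa\le\langle g_z(x)-g_{z'}(x'),x'-x\rangle\le-\Lambda\tau^2/2,$$
where $C_2$ does not depend on $C_3$. Since $\kappa\le2$ and $\tau\ge\eta$, this implies $C_3\le\Lambda\tau^{2-\kappa}\le2C_2$. Choosing $C_3>2C_2$ makes it impossible.

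Thus every point lies in $O(1)$ of the translates. As $\Lambda\ge1$ and the window has constant diameter, all translates lie in one ball of radius $O(\Lambda)$. So $\sum_z\operatorname{vol}(G_z)=O(\Lambda^d)$. Together with (6) and (7), the total load is at most
$$H\eta^d\delta^{-d}\Lambda^d\le H\eta^{\,d-\kappa d+(\kappa-2)d}=H\eta^{-d}.\qquad∎$$

## B Missing proofs from Section 6

### B.1 Proof of Lemma 6.1

Let $p'=p$ if $p<\infty$, and $p'=1$ otherwise. Put $\gamma=1/(2mt)$. Let $Y$ consist of the points whose first $m-1$ coordinates lie in $\{t\gamma,\dots,(2t-1)\gamma\}$ and whose last coordinate is the positive number that makes $\|y\|_{p'}=1$. All coordinates lie in $[1/(2m),1]$. Distinct points differ by at least $\gamma$ in some coordinate.

We assign a point $\hat a$ to each $a\in Y$. The center for $(i,a,j,b)$ has $\hat a$ in block $i$, $\hat b$ in block $j$, and zero elsewhere.

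*Case $p\le2$.* Let $\hat a=a$. Then $\|y-\hat a\|_p^p$ is $0$ for $y=a$ and at least $\gamma^p$ for every other $y\in Y$.

*Case $2<p<\infty$.* Let $\hat a=2a$. For $\xi>0$ and real $\zeta$, the power mean inequality and Bernoulli's inequality give
$$|\xi+\zeta|^p+|\xi-\zeta|^p\ge2(\xi^2+\zeta^2)^{p/2}\ge2\xi^p+p\,\xi^{p-2}\zeta^2.$$
Apply this to the coordinates of $a$ and $y-a$, and sum. Since $\|y\|_p=\|a\|_p=1$, the value $\|y-\hat a\|_p^p$ is $1$ for $y=a$ and $1+\Omega(\gamma^2)$ otherwise.

In both cases, each of the other $m-2$ blocks contributes exactly $1$ to $\|x-c\|_p^p$.

*Case $p=\infty$.* Let $\hat a=a+(1,\dots,1)$. Here all coordinates of points of $Y$ are multiples of $\gamma$, and all coordinate sums equal $1$. So any $y\ne a$ is smaller than $a$ by at least $\gamma$ in some coordinate. Thus $\|y-\hat a\|_\infty$ is $1$ for $y=a$ and at least $1+\gamma$ otherwise. The other blocks have norm at most $1$.

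In every case, $\|x-c\|_p$ equals a constant $r_0>0$ when $(x_i,x_j)=(a,b)$, and is at least $r_0+\Omega(t^{-\kappa})$ otherwise. Choose $r$ near the middle of this gap, and let $\theta$ be a small constant multiple of $t^{-\kappa}$. The remaining room allows every coordinate to be perturbed by $\Omega(t^{-\kappa})$. We use it to make all numbers rational with $O(\log t)$ bits and the first coordinates distinct. ∎

### B.2 Proof of Lemma 6.2

Write $[g]$ for the relation computed by a gate $g$. Call $g$ *big* if some key takes at least $L$ values in $[g]$. If the output gate is not big, then $|X|\le L^{m+1}$ and we are done.

A *completion* of $g$ is an assignment $y$ to the attributes outside $g$ such that $[g]\times\{y\}\subseteq X$. If $g$ is big, each key outside $g$ takes fewer than $L$ values among its completions. Otherwise these values, together with $L$ values of a key in $[g]$, would form a $K_{L,L}$.

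Given $x\in X$, walk down from the output gate. At a big product gate, move to a big child, which must exist. At a big union gate, move to a child whose relation contains the restriction of $x$. Throughout the walk, the restriction of $x$ to the current gate belongs to its relation, and the rest of $x$ is a completion.

Input gates are not big. So the walk eventually crosses a wire from a big union gate $g$ to a child $g'$ that is not big. Charge $x$ to this wire.

Among the tuples charged to one wire, each key inside $g$ takes fewer than $L$ values, because $g'$ has the same attributes and is not big. Each key outside $g$ takes fewer than $L$ values, because $g$ is big. Hence each wire is charged at most $L^{m+1}$ times. ∎
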